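# Minimax Regret with Unbounded Weights and an Unknown Link: Two Phase Transitions in the Dimension

Claude

*Autonomous unpublished manuscript*

***Abstract*—A learner is shown $T$ feature vectors in $\mathbb R^d$ and then predicts their binary labels under logarithmic loss. It competes with experts $p(\langle\mathbf w|\mathbf x\rangle)$ whose weights $\mathbf w$ are unbounded. For one monotone link $p$ fixed in advance, Drmota, Jacquet, Wu and Szpankowski bounded the minimax regret by $2d\log T+1$. For links running from 0 to 1 they gave a lower bound of about $(d-1)\log(T/d)$. We determine how far these bounds extend when the experts may use *any* monotone link. For i.i.d. uniform features on the sphere and $\log T\le d\le T$, we prove that with high probability the minimax regret is $\frac32(\pi^2T)^{1/3}+d\log\Gamma+O(d\log\log T)$. Here $\Gamma=T^{2/3}/d$ for $d\le T^{1/6}$, $\Gamma=dT^{1/3}$ for $T^{1/6}\le d\le T^{1/3}$, and $\Gamma=T/d$ for $d\ge T^{1/3}$. Thus the cost of one coordinate of $\mathbf w$ falls, rises, and falls again as the dimension grows. In this setting the bound $2d\log T+1$ fails below, and holds above, the sharp threshold $d\sim\frac98\pi^{2/3}T^{1/3}/\log T$.**

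## I. Introduction

We consider online prediction of labels $y_1,\dots,y_T\in\{0,1\}$ attached to features $\mathbf x_1,\dots,\mathbf x_T\in\mathbb R^d$. In round $t$ the learner announces a probability $\hat y_t$, sees $y_t$, and pays
$$\ell(\hat y_t,y_t)=-y_t\log\hat y_t-(1-y_t)\log(1-\hat y_t).$$
Its total loss is compared with that of the best expert in a class $\mathcal H$. When the features are disclosed at the start, the value of this game is the *fixed design minimax regret*
$$r_T^*(\mathcal H|\mathbf x^T)=\inf\ \max_{y^T}\Big(\sum_t\ell(\hat y_t,y_t)-\inf_{h\in\mathcal H}\sum_t\ell(h(\mathbf x_t),y_t)\Big),\tag{1}$$
where the outer infimum is over prediction strategies.

Drmota, Jacquet, Wu and Szpankowski [6] studied (1) for experts $p(\langle\mathbf w|\mathbf x\rangle)$ with no bound on $\mathbf w$. For links with limits 0 and 1, they obtained a lower bound of about $(d-1)\log(T/d)$ by counting *splittable* label sequences, those cut out by a hyperplane. They also proved the upper bound $2d\log T+1$ for monotone links. That proof treats a single link, known to the learner. Since the bound is the same for every link, one may ask whether it holds for the union
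$$\mathcal H^{\sf all}=\{\mathbf x\mapsto p(\langle\mathbf w|\mathbf x\rangle):\ \mathbf w\in\mathbb R^d,\ p:\mathbb R\to[0,1]\text{ nondecreasing}\},\tag{2}$$
and whether splittable sequences still account for the cost of the weights.

*a) Our Contribution:* We answer both questions for i.i.d. uniform features on the sphere and $\log T\le d\le T$. With high probability, and on average (Theorem 4),
$$r_T^*(\mathcal H^{\sf all}|\mathbf x^T)=\rho_T+d\log\Gamma+O(d\log\log T),\qquad \rho_T=\tfrac32(\pi^2T)^{1/3},\tag{3}$$
where
$$\Gamma=\begin{cases}T^{2/3}/d,& d\le T^{1/6},\\ d\,T^{1/3},& T^{1/6}\le d\le T^{1/3},\\ T/d,& d\ge T^{1/3}.\end{cases}\tag{4}$$
Up to $O(\log T)$, the term $\rho_T$ is the regret along one known direction. It follows from classical lattice path identities.

Our subject is the second term. For $d=T^\alpha$ with $0<\alpha<1$, it equals $\kappa(\alpha)\,d\log T$, where $\kappa$ is piecewise linear through the points
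$$(0,\tfrac23),\quad(\tfrac16,\tfrac12),\quad(\tfrac13,\tfrac23),\quad(1,0).$$
The count of splittable sequences predicts the coefficient $1-\alpha$, which is therefore correct exactly when $\alpha\ge1/3$. Formula (3) also locates the dimension at which the upper bound of [6] becomes valid for $\mathcal H^{\sf all}$ (Corollary 1).

The following heuristic guides the proofs. A link with jumps $\Delta_j$ determines the direction of $\mathbf w$ up to an angle $d/(T\sum_j\Delta_j^2)$. The links responsible for $\rho_T$ have about $T^{1/3}$ jumps of size $T^{-1/3}$, which gives the first line of (4). Forcing one jump of size $\varepsilon$ gives up about $\varepsilon T^{1/3}$ of the regret, so in dimension $d$ the adversary can afford $\varepsilon\approx dT^{-1/3}$. This jump outweighs all the others at $d=T^{1/6}$, and reaches full height at $d=T^{1/3}$.

*b) Related Work:* For a known link, the dependence on the weight radius is studied in [5], [7]. For the logistic link, Qian, Rakhlin and Zhivotovskiy [11] give a predictor with regret $O(d\log T)$. Chardon, Pathak and Zhivotovskiy [4] prove the bound $d\log(eT/d)$ for every design. So for this link the coefficient is $1-\alpha$ throughout, with no transition.

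Monotone experts on a line were studied in [3], and by Kotłowski, Koolen and Malek [9]. The latter prove regret $O(T^{1/3}\log^{2/3}T)$ for squared and logarithmic loss, and an $\Omega(T^{1/3})$ lower bound for squared loss. Mixing their predictor over all orderings of the features by linear functions gives $O(T^{1/3}\log^{2/3}T)+2d\log T$ for the class (2). Neither transition can be read from that bound. The class (2) is also known as the monotone single index model. For Lipschitz links with bounded weights, see [8], [12].

Our tools include Bizley's formula [2], the Poisson description of convex minorants of Abramson and Pitman [1], and Talagrand's inequality [15]. Our first lower bound is a noisy version of the splittable sequence argument of [6].

## II. Problem Formulation

Throughout, $T$ is large, $\lambda=\log T$, and $\lambda\le d\le T$. The features are i.i.d. uniform on the unit sphere, and $X_t=\sqrt d\,\mathbf x_t$. We write $r_T^*=r_T^*(\mathcal H^{\sf all}|\mathbf x^T)$.

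The letters $c,C$ denote positive absolute constants that may change from line to line. A quantity is *negligible* if it is at most $e^{-cd\lambda^2}$. It remains so after multiplication by $T^{O(d)}$. *With high probability* (w.h.p.) means with probability at least $1-e^{-cd\lambda}$ over the features.

For a binary word $y$ of length $n$, let
$$P_p(y)=\prod_tp_t^{y_t}(1-p_t)^{1-y_t},\qquad L(y)=\max_{0\le p_1\le\dots\le p_n\le1}P_p(y).$$
For a permutation $\pi$, write $y\pi=(y_{\pi(1)},\dots,y_{\pi(T)})$. If the projections $\langle\mathbf u|X_t\rangle$ on a unit vector $\mathbf u$ are distinct, let $\pi_{\mathbf u}$ list the rounds by increasing projection. Let $\Pi$ be the set of these orders.

A weight with tied projections does no better than a nearby weight without ties. Hence Shtarkov's theorem [14] gives
$$r_T^*=\log S_T,\qquad S_T=\sum_{y}\max_{\pi\in\Pi}L(y\pi).\tag{5}$$
The orders correspond to the regions cut out by $\binom T2$ hyperplanes in $\mathbb R^d$, so $|\Pi|\le T^{2d}$.

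We recall the maximizer in $L$; see [13]. Let $W(t)=y_1+\dots+y_t$, for $t\ge0$, be the *path* of $y$, and let $G$ be its greatest convex minorant. The maximizer is $\hat p_t=G(t)-G(t-1)$. A *face* is a maximal interval on which $\hat p$ is constant, and this constant is its *slope*. A *vertex* is a position $v$ with $\hat p_v<\hat p_{v+1}$, and there $W(v)=G(v)$. The value $L(y)$ depends only on $G$. For all words $y,z$ of equal length,
$$L(z)\ge P_{\hat p(y)}(z),\quad\text{with equality for }z=y.\tag{6}$$
Finally, put $\phi(p)=\arcsin\sqrt p$ and $\theta(p)=\log\frac p{1-p}$. We write $\operatorname{osc}_B$ for the maximum minus the minimum over $B$.

## III. Main Results

We first collect facts about a single order and about the features. We then prove two lower bounds and a matching upper bound. Let
$$A_T=\sum_{y\in\{0,1\}^T}L(y),\qquad Q(y)=L(y)/A_T.$$

### A. Monotone Links Along One Direction

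Fix a reduced fraction $k/n\in[0,1]$. Let $N_j$ count the words with $jn$ letters and $jk$ ones whose path stays weakly above its chord. Bizley's formula [2] states that
$$\sum_{j\ge0}N_jz^j=\exp\sum_{j\ge1}\frac1{jn}\binom{jn}{jk}z^j .$$
Every word is uniquely a concatenation of such words with strictly increasing slopes, and $L$ is multiplicative over them.

Fix $\beta>0$, and choose a word of arbitrary length with probability proportional to $L(y)e^{-\beta|y|}$. By Bizley's formula its faces have the following *Poisson model*. For each $n\ge1$ and $0\le k\le n$, draw an independent Poisson number of *atoms* of length $n$ and slope $k/n$, with mean
$$\frac{e^{-\beta n}}n\,b(n,k),\qquad b(n,k)=\binom nk\Big(\frac kn\Big)^k\Big(1-\frac kn\Big)^{n-k}.$$
Atoms of equal slope merge into one face.

For $0<k<n$, Stirling's formula gives
$$b(n,k)=\sqrt{\frac{n}{2\pi k(n-k)}}+O(\min(k,n-k)^{-3/2}).$$
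Comparing the sum with an integral, we obtain, uniformly over intervals $I\subset[0,\pi/2]$,
$$\sum_{k:\ \phi(k/n)\in I}b(n,k)=\sqrt{2n/\pi}\,|I|+O(1).\tag{7}$$
We call such an $I$ an *arc*, and say that an atom lies in $I$ if $\phi(k/n)\in I$.

**Lemma 1.** *Let $A_n(\psi)$ be the sum of $L(y)$ over words of length $n$ with $\phi(\hat p_n)\le\psi$. Uniformly for $\psi\in[\pi/8,\pi/2]$,*
$$\log A_n(\psi)=3(\psi^2n/2)^{1/3}+O(\log n).$$
*In particular, $\log A_T=\rho_T+O(\lambda)$.*

*Proof.* Take $\beta=(\psi^2/(2n^2))^{1/3}$ and keep only the atoms in $[0,\psi]$. Let $\Lambda$ be their total length, and let $\kappa_j$ be the expected sum of the $j$th powers of their lengths. By (7),
$$\kappa_0=2\beta n+O(\log n),\quad\kappa_1=n+O(n^{2/3}),\quad\kappa_2\asymp n^{5/3},\quad\kappa_3\asymp n^{7/3}.$$
Also $\Pr(\Lambda=j)=A_j(\psi)e^{-\beta j-\kappa_0}$.

The Berry–Esseen error for the compound Poisson variable $\Lambda$ is $O(\kappa_3\kappa_2^{-3/2})=O(n^{-1/6})$. So, for a large constant $K$,
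$$\Pr(n-Kn^{2/3}<\Lambda\le n)\ge n^{-1/6}.$$
Prefixing a zero shows that $A_j(\psi)$ is nondecreasing in $j$. Since $\beta n^{2/3}=O(1)$, it follows that $\Pr(\Lambda=n)\ge cn^{-5/6}$. Hence $\log A_n(\psi)=3\beta n+O(\log n)$. □

From now on $\beta=\frac12(\pi/T)^{2/3}$. We use three facts.

* **(P1)** An event determined by $G$ has $Q$-probability at most $T$ times its probability in the Poisson model. Indeed, $Q$ arises by conditioning on total length $T$, which has probability at least $cT^{-5/6}$.
* **(P2)** Call an atom *long* if its length is at least $T^{2/3}$. By (7), there is a constant $K_0\ge2$ such that an arc with $|I|\ge K_0T^{-1/3}$ contains on average at least $c|I|T^{1/3}$ long atoms.
* **(P3)** Under $Q$, given $G$, the words on the faces are independent. The law of each is at most $T^3$ times the i.i.d. Bernoulli law with the same slope. Indeed, the word is uniform among those above the chord. By cyclic shifts there are at least $\binom nk/n$ of these, and $b(n,k)\ge1/(n+1)$.

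Call a vertex *sharp* if both adjacent faces have length at least $T^{2/3}$, and their slopes differ by between $T^{-1/3}$ and $3K_0T^{-1/3}$.

**Lemma 2.** *With $Q$-probability at least $1/2$ a word is* regular, *meaning that:*

1. *it has at most $CT^{1/3}$ faces, and $\hat p_t\in[0.02,0.98]$ for $t\in[T/5,4T/5]$;*
2. *it has at least $cT^{1/3}$ sharp vertices in $[T/4,3T/4]$;*
3. *for every $h\ge1$, at most $C\lambda^2h^2T^{1/3}$ positions $t\in[T/5,4T/5]$ satisfy $W(t)-G(t)\le h$.*

*Proof.* For the first two properties, by (P1), it suffices to obtain failure probability $e^{-cT^{1/3}}$ in the Poisson model. The number of atoms is Poisson with mean $O(T^{1/3})$.

The total length of the atoms in $[0,\psi]$ has mean $2\psi T/\pi+O(T^{2/3})$. Its centered log moment generating function is at most $Cs^2T^{5/3}$ for $|s|\le\beta/2$. By Chernoff's bound it is within $T/100$ of its mean, with the required probability. Taking $\psi=\pi/20$ and $9\pi/20$ gives property 1. Taking $\psi=\pi/6$ and $\pi/3$ shows that the faces with $\phi(\hat p)\in(\pi/6,\pi/3)$ lie in $[T/4,3T/4]$.

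Inside $(\pi/6,\pi/3)$, take $cT^{1/3}$ disjoint triples of consecutive arcs of length $K_0T^{-1/3}$. For at least half of these triples the expected number of atoms is $O(1)$. By (P2), each such triple independently has probability at least $c$ of containing exactly two atoms, a long one in each outer arc. This produces a sharp vertex, and property 2 follows from Chernoff's bound.

Finally, consider a centered Bernoulli walk with parameter in $[0.02,0.98]$. Started at height at most $h$, it is negative after $Ch^2$ steps with probability at least $1/3$. By the strong Markov property, the probability that it stays nonnegative while visiting $[0,h]$ more than $2C\lambda^2h^2$ times is at most $e^{-c\lambda^2}$. Apply (P3) and a union bound over faces and integers $h\le T$. □

### B. Orders Induced by Random Features

For a unit vector $\mathbf u$, the projection $\langle\mathbf u|X_t\rangle$ has density at most 1 and satisfies $\mathbf Ee^{s\langle\mathbf u|X_t\rangle}\le e^{s^2/2}$. As $d\to\infty$, the densities of one- and two-dimensional projections converge to the standard Gaussian densities, uniformly on compact sets.

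For $\omega\ge1/T$, the *$\omega$-cells* of $\mathbf u$ are the sets
$$\{t:\ j\omega\le\langle\mathbf u|X_t\rangle<(j+1)\omega\},\qquad j\in\mathbb Z.$$
At most $T^2$ values of $j$ are possible, and each cell has mean size at most $T\omega$. If $\mathbf u$ is fixed and $T\omega\ge d\lambda^2$, then all its cells have size at most $2T\omega$, except with negligible probability.

**Lemma 3.** *W.h.p. the following holds for all $\delta>0$ and all $\mathbf u,\mathbf u'$ with $\|\mathbf u-\mathbf u'\|\le\delta$. Apart from at most $d/\lambda$ rounds, called* outliers, *every round satisfies $|\langle\mathbf u-\mathbf u'|X_t\rangle|\le\delta\lambda/2$.*

*Proof.* Let $k=\lfloor d/\lambda\rfloor+1$. If the claim fails, some signed sum of $k$ of the $X_t$ has norm at least $k\lambda/2$. Its projection on some point of a fixed $\frac12$-net of the sphere is then at least $k\lambda/4$. This has probability at most $(2T)^k5^de^{-k\lambda^2/32}\le e^{-cd\lambda}$. □

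The *pairs* of an order consist of the rounds in its positions $2i-1$ and $2i$, for $1\le i\le T/2$.

**Lemma 4.** *Let $m_0\ge d\lambda^2$. There is a nonempty set $U$ of unit vectors with*
$$\big(T/(\lambda^2m_0)\big)^{d-1}\le|U|\le T^d$$
*such that, for distinct $\mathbf u,\mathbf u'\in U$, the number $m=T\|\mathbf u-\mathbf u'\|$ lies in $[m_0,3T/\lambda^2]$. W.h.p. all such $\mathbf u,\mathbf u'$ satisfy:*

*(a) apart from the outliers, each round has positions in $\pi_{\mathbf u}$ and $\pi_{\mathbf u'}$ that differ by at most $M=7\lambda m$;*

*(b) for every $v\in[T/4,3T/4]$, at least $cm$ pairs of $\pi_{\mathbf u'}$ have exactly one member among the first $v$ rounds of $\pi_{\mathbf u}$.*

*Proof.* Take a maximal $(m_0/T)$-separated subset of the ball of radius $\lambda^{-2}$ in $\mathbb R^{d-1}$, and lift it to the upper hemisphere. Volume comparison gives the bounds on $|U|$. Given Lemma 3, it suffices to prove (a) and (b) for fixed $\mathbf u\ne\mathbf u'$ with negligible failure probability.

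Two non-outliers that change their relative order lie in equal or adjacent $(\lambda m/T)$-cells of $\mathbf u$. So a non-outlier moves by at most $6\lambda m+d/\lambda$ positions. This proves (a).

For (b), write $\mathbf u=\sqrt{1-s^2}\,\mathbf u'+s\mathbf e$, where $\mathbf e\perp\mathbf u'$ is a unit vector and $s\asymp m/T$. Fix $a\in s\mathbb Z\cap[-2,2]$. Except with probability $e^{-cm}$, at least $cm$ rounds satisfy
$$\big|\sqrt{1-s^2}\,\langle\mathbf u'|X_t\rangle-a\big|\le s.$$
They are consecutive in $\pi_{\mathbf u'}$, so they include $cm$ pairs.

Condition on all projections on $\mathbf u'$. Each of these pairs independently has probability at least $c$ of having one $\mathbf e$-projection above 2 and the other below $-2$. So, except with probability $e^{-cm}$, at least $cm$ pairs have one $\mathbf u$-projection above $a+s$ and the other below $a-s$. Take a union bound over $a$.

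Except with probability $e^{-cT}$, the $v$th smallest $\mathbf u$-projection lies in $[-1,1]$ for all the stated $v$. Choose $a$ within $s$ of it. □

### C. Lower Bounds

Both lower bounds use functions $f_{\mathbf u}$ with $0\le f_{\mathbf u}(y)\le L(y\pi_{\mathbf u})$. By (5),
$$S_T\ge\sum_y\max_{\mathbf u\in U}f_{\mathbf u}(y)\ge\sum_{\mathbf u\in U}\sum_yf_{\mathbf u}(y)-\sum_{\mathbf u\ne\mathbf u'}\sum_y\min\{f_{\mathbf u}(y),f_{\mathbf u'}(y)\}.\tag{8}$$
Suppose that every $f_{\mathbf u}$ has total mass $A$, and that every overlap $\sum_y\min\{f_{\mathbf u},f_{\mathbf u'}\}$ is a negligible multiple of $A$. Since $|U|\le T^d$, we then have $S_T\ge|U|A/2$.

*a) Links with One Large Jump:* A splittable sequence is fitted by a link that jumps from 0 to 1. We use a jump of adjustable height, and leave the link free on both sides.

**Theorem 1.** *For uniform spherical features and $\log T\le d\le T$, w.h.p.*
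$$r_T^*\ge\rho_T+d\log\min\{dT^{1/3},T/d\}-Cd\log\log T.$$

*Proof.* Put
$$\varepsilon=\tfrac14\min\{dT^{-1/3},1\},\quad\psi=\tfrac\pi4-\varepsilon,\quad a=\sin^2\psi,\quad v=\lfloor T/2\rfloor.$$
Let $E$ be the set of words whose first $v$ letters have all fitted slopes at most $a$, and whose remaining letters have all fitted slopes at least $1-a$. On $E$, the function $L$ factors over the two halves. Reversal and complementation exchange the two conditions. So Lemma 1 gives
$$A:=\sum_{y\in E}L(y)=A_v(\psi)A_{T-v}(\psi)\ge e^{\rho_T-C\varepsilon T^{1/3}-C\lambda}\ge e^{\rho_T-Cd}.$$

The largest fitted slope of a word is its largest suffix average. Hence changing a one to a zero in the first half preserves $E$. By (6), it multiplies $L$ by at least $(1-a)/a$.

Under the law $L\mathbf 1_E/A$, a letter in the first half therefore equals one with conditional probability at most $a$, given all the other letters. So the letters of the first half are stochastically dominated by i.i.d. Bernoulli$(a)$ variables. By symmetry, those of the second half dominate i.i.d. Bernoulli$(1-a)$ variables.

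Apply Lemma 4 with $m_0=d\lambda^2/\varepsilon^2$, and let $f_{\mathbf u}(y)=L(y\pi_{\mathbf u})\mathbf 1_E(y\pi_{\mathbf u})$. Fix $\mathbf u\neq\mathbf u'$. At most one pair of $\pi_{\mathbf u'}$ is split between the halves of $\pi_{\mathbf u'}$. By (b), the first halves of the two orders thus have a symmetric difference of size at least $cm_0$. They have equal size, so at least $cm_0$ rounds lie in the first half for $\mathbf u$ and in the second half for $\mathbf u'$.

Split the overlap according to the majority label on these rounds. Since $\frac12-a\ge c\varepsilon$, Hoeffding's inequality bounds it by $2e^{-cm_0\varepsilon^2}A$, a negligible multiple of $A$. By (8),
$$r_T^*\ge\rho_T-Cd+(d-1)\log\frac{T\varepsilon^2}{d\lambda^4}.$$
Replacing $d-1$ by $d$ costs at most $\lambda\le d$. □

*b) Links with Many Small Jumps:* For smaller $d$ we use the sharp vertices. Their locations depend on the labels, so a test between two directions must find them as well. We do this from the label sums of the pairs, and then test using the order of the labels within the pairs.

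**Lemma 5.** *Let $d\le T^{1/6}$ and $m_0=d\lambda^{11}T^{1/3}$. Suppose that $\mathbf u\ne\mathbf u'$ satisfy the conclusions of Lemmas 3 and 4. Then the sum of $\min\{L(y\pi_{\mathbf u}),L(y\pi_{\mathbf u'})\}$, over those $y$ for which both words are regular, is a negligible multiple of $A_T$.*

*Proof.* Renumber the rounds so that $\pi_{\mathbf u}$ is the identity, and put $y'=y\pi_{\mathbf u'}$. The symbols $W,G,\hat p$ refer to $y$, and $W',G'$ refer to $y'$. Pairs are those of $\pi_{\mathbf u'}$.

*Step 1: selecting pairs.* Replace both labels of each pair in $y'$ by their average. Let $\bar H$ be the height of the resulting path above its own greatest convex minorant. This path is within $1/2$ of $W'$, so
$$|\bar H-(W'-G')|\le1.$$
Put $h=\lambda^3\sqrt M$ if $M\le T^{2/3}\lambda^{-5}$, and $h=T$ otherwise. *Select* pair $i$ if its labels differ, $2i-1\in[T/5,4T/5]$, and
$$1<\bar H(2i-1)\le h.$$

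Exchanging labels within selected pairs does not change the selection. These exchanges partition the words into *classes*. A class with $N$ selected pairs has $2^N$ members.

Within a class, $W'$ varies only at positions where $W'>G'$ for every member. Hence $G'$, and with it $L(y')$, is constant on the class. If $y'$ is regular for some member, then
$$N\le C\lambda^9mT^{1/3}.\tag{9}$$
For the first choice of $h$ this follows from property 3 of Lemma 2. For the second it follows from $N\le T$.

Call a pair $s<t$ *descending* if $y_s=1$ and $y_t=0$, and give it the *weight* $\hat p_t-\hat p_s$.

*Step 2: the total weight.* We claim that, outside a set of $Q$-probability at most $2e^{-T^{1/3}}$, if $y$ and $y'$ are regular then the selected descending pairs have total weight at least $\mu=cm$.

Say that $s<t$ *straddles* $v$ if $s\le v<t$. The total weight is
$$\sum_v(\hat p_{v+1}-\hat p_v)\cdot\#\{\text{selected descending pairs straddling }v\}.$$
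It suffices to show that the count is at least $cm$ for half of the sharp vertices in $[T/4,3T/4]$. Condition on a minorant $G$ satisfying properties 1 and 2.

By Lemma 4, each $v\in[T/4,3T/4]$ is straddled by $cm$ pairs without outliers. Their positions are within $M+1$ of $v$ in $y'$, and within $2M+1$ of $v$ in $y$. Since $M=O(T/\lambda)$, these positions lie in $[T/5,4T/5]$.

Under $P_{\hat p}$, these pairs are independently descending with probability at least $c$. By (P3), at least $cm$ of them are descending for every $v$, except with probability
$$T^{CT^{1/3}}e^{-cm}\le e^{-T^{1/3}}.$$
If $y'$ is regular, only $C\lambda^2T^{1/3}=o(m)$ of them have $\bar H\le1$. This proves the claim when $h=T$.

Now let $M\le T^{2/3}\lambda^{-5}$. It remains to show that $\bar H\le h$ within distance $M+1$ of most of the sharp vertices.

Let $I_t$ be the set of the first $t$ rounds of $\pi_{\mathbf u'}$. For $|t-t'|\le M+1$, put $a^{t,t'}=\mathbf 1_{I_t}-\mathbf 1_{[1,t']}$. Apart from outliers, this vector is supported on at most $5M$ positions, all within $2M+1$ of $t'$. For each face $f$, define
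$$\xi_f=\frac1{\sqrt M}\max_{t,t'}\Big|\sum_{s\in f,\ s\text{ not an outlier}}a_s^{t,t'}(y_s-\hat p_s)\Big|.$$
By (P3) these variables are independent. Hoeffding's lemma and a sum over $t,t'$ give $\mathbf Ee^{\xi_f}\le T^6$. So $\sum_f\xi_f\le C\lambda T^{1/3}$, except with probability $e^{-T^{1/3}}$.

The sharp vertices $v_1<v_2<\cdots$ in $[T/4,3T/4]$ cut $[1,T]$ into segments. Let $\Xi_i$ be the sum of $\xi_f$ over the $i$th segment. By the weak type Hardy–Littlewood maximal inequality, all but $C\lambda^{-2}\sum_i\Xi_i=o(T^{1/3})$ indices $j$ satisfy
$$\sum_{|i-j|\le k}\Xi_i\le\lambda^2k\qquad\text{for all }k\ge1.$$
Fix such a vertex $v=v_j$. Sharp vertices are at least $T^{2/3}$ apart, and there are at most $d\le\sqrt M$ outliers. Therefore
$$\Big|W'(t)-W(t')-\sum_sa_s^{t,t'}\hat p_s\Big|\le\lambda^2\sqrt M\,\big(4+|t'-v|T^{-2/3}\big).\tag{10}$$

Let $g$ be the line through $(v,G(v))$ whose slope is the mean of the two adjacent slopes. By convexity,
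$$W(t)\ge g(t)+\tfrac12T^{-1/3}|t-v|.$$
Take $t'=t$ in (10). The sum there is nonnegative, because $\hat p$ is nondecreasing. Since $\lambda^2\sqrt M=o(T^{1/3})$, we get $W'\ge g-4\lambda^2\sqrt M$ everywhere. The same bound then holds for $G'$.

Next take $t'=v$ and $|t-v|\le M+1$. Apart from outliers, $a^{t,v}$ is supported in the two faces adjacent to $v$. Hence
$$\sum_sa_s^{t,v}\hat p_s=g(t)-g(v)+O(MT^{-1/3}+d).$$
The error is $O(\sqrt M)$ and $W(v)=g(v)$, so $W'(t)\le g(t)+C\lambda^2\sqrt M$. Thus $\bar H(t)\le C\lambda^2\sqrt M\le h$, which proves the claim.

*Step 3: the test.* Let $\Omega$ be the set of words for which $y,y'$ are regular and the total weight is at least $\mu$. Fix a class that meets $\Omega$. Weights are at most one, so $N\ge\mu$. Put $k=\lfloor\mu/20\rfloor$, and let $Z$ count the selected descending pairs.

The function $L(y')$ is constant on the class. By Hoeffding's inequality, the words with $Z<N/2-k$ carry a fraction at most $e^{-2k^2/N}$ of its mass.

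Now take $y\in\Omega$ in the class with $Z=z\ge N/2-k$. Exchange the labels in $k$ of its selected descending pairs, chosen uniformly. Since $\theta'\ge4$, an exchange multiplies $P_{\hat p}$ by at least $e^{4(\hat p_t-\hat p_s)}$. By (6) and Jensen's inequality, the new value of $L$ is on average at least $e^{4k\mu/N}L(y)$.

Each $y$ has $\binom zk$ images, and each image has at most $\binom{N-z+k}k$ preimages. Moreover,
$$\binom{N-z+k}k\Big/\binom zk\le\Big(\frac{N/2+2k}{N/2-2k}\Big)^k\le e^{10k^2/N}\le e^{k\mu/N}.$$
Consequently, within the class,
$$\sum_{y\in\Omega,\ Z=z}L(y)\le e^{-3k\mu/N}\sum_{Z=z-k}L(y).$$

Bound the minimum by $L(y')$ when $Z<N/2-k$, and by $L(y)$ otherwise. Sum over $z$ and over the classes, and add the exceptional set of Step 2. By (9), the sum in the lemma is at most
$$\Big(2e^{-T^{1/3}}+2e^{-cm/(\lambda^9T^{1/3})}\Big)A_T .$$
The factor in parentheses is negligible, because $d\le T^{1/6}$ and $m\ge m_0$. □

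**Theorem 2.** *For uniform spherical features and $\log T\le d\le T^{1/6}$, w.h.p.*
$$r_T^*\ge\rho_T+d\log(T^{2/3}/d)-Cd\log\log T.$$

*Proof.* Take $m_0$ as in Lemma 5. Let $f_{\mathbf u}(y)=L(y\pi_{\mathbf u})$ if $y\pi_{\mathbf u}$ is regular, and $f_{\mathbf u}(y)=0$ otherwise. Lemmas 2–5 and (8) give
$$S_T\ge\tfrac14A_T\big(T^{2/3}/(d\lambda^{13})\big)^{d-1}.$$
Now use Lemma 1. □

### D. A Matching Upper Bound

We compare each order in $\Pi$ with one from a smaller family. The first comparison is deterministic.

**Lemma 6.** *If two words $y,y'$ of length $T$ have equally many ones and their paths differ by at most $k$, then $L(y')\ge e^{-2-2k\lambda}L(y)$.*

*Proof.* Clip $\hat p(y)$ to $[1/T,1-1/T]$, obtaining $p$ with $P_p(y)\ge e^{-2}L(y)$. The sequence $\theta(p_t)$ is nondecreasing and lies in $[-\lambda,\lambda]$. Summation by parts gives
$$\log\frac{P_p(y')}{P_p(y)}=\sum_t\theta(p_t)(y_t'-y_t)\ge-2k\lambda.\qquad\square$$

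The second comparison permits much larger rearrangements. It fails only on a negligible set of words, which allows a union bound over $\Pi$.

**Lemma 7.** *Let $d\le T^{1/3}\lambda^{-8}$, and put*
$$\sigma=T^{-1/3}+d^2T^{-2/3},\qquad m=\lfloor d/(\sigma\lambda^{11})\rfloor.$$
*Partition $[1,T]$ into intervals, called blocks, of length at most $m$. If a permutation $\tau$ preserves every block, then $Q\{y:\ L(y\tau)<e^{-7d}L(y)\}$ is negligible.*

*Proof.* Note that $d\lambda^5/3\le m\le\sqrt T$.

*Step 1: two typical properties.* Cut $[0,\pi/2]$ into equal arcs of length $\eta\asymp\lambda^2T^{-1/3}$. Call an arc *empty* if it contains no long atom. By (P2), arcs are empty independently, each with probability at most $e^{-c\lambda^2}$. So the probability of more than $d$ empty arcs is negligible.

An arc lying strictly between the extreme values of $\phi(\hat p)$ on a block $B$ is empty, because its faces lie inside $B$. If there are $e_B$ such arcs, then $\operatorname{osc}_B\phi(\hat p)\le(e_B+2)\eta$. Different blocks give different arcs, and the oscillations sum to at most $\pi/2$. Treat the blocks with $e_B=0$ and $e_B\ge1$ separately. By (P1), except with negligible $Q$-probability,
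$$\sum_B\big(\operatorname{osc}_B\phi(\hat p)\big)^2\le\pi\eta+9d^2\eta^2\le C\lambda^4\sigma.\tag{11}$$

Next fix a block $B$ and a set of $k$ positions in it. Consider the words with ones at these positions and with $\max_B\hat p\le k/(2e^2m)$. Changing these ones to zeros is injective, and by (6) it multiplies $L$ by at least $(e^2m/k)^k$. Summed over the $\binom{|B|}k\le(em/k)^k$ sets, these words have $Q$-probability at most $e^{-k}$. So, except with negligible probability, every block satisfies
$$\#\{\text{ones in }B\}\le\max\{d\lambda^2,\ 2e^2m\max_B\hat p\}.\tag{12}$$
The symmetric bound holds for zeros, with $1-\hat p$ in place of $\hat p$. Call $y$ *typical* if (11) and both versions of (12) hold.

*Step 2: adjusting the link near 0 and 1.* Let $k_B$ be the smaller of the numbers of zeros and ones in $B$. We show that a typical $y$ admits a nondecreasing $p\in(0,1)^T$ with $P_p(y)\ge e^{-5d}L(y)$ and
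$$\sum_Bk_B\big(\operatorname{osc}_B\theta(p)\big)^2\le d/\lambda^2.\tag{13}$$

Put $q=d/m\in[1/T,1/4]$, and define $p$ block by block:

* If $\max_B\hat p\le q$, replace $\hat p$ on $B$ by this maximum.
* If $\min_B\hat p\ge1-q$, replace it by this minimum.
* Otherwise, clip it to $[q,1-q]$.

The result is nondecreasing. Values are raised only up to $q$, and the total increase is at most $m\sum_B\operatorname{osc}_B\min(\hat p,q)\le mq=d$. This costs at most $2d$ in log likelihood. The decreases likewise cost at most $2d$. A final clipping to $[1/T,1-1/T]$ costs at most 2.

Only blocks of the third kind contribute to (13). Let $a\le b$ be the extreme values of $p$ on such a block. Since $b\ge q$ and $1-a\ge q$, the two versions of (12) give
$$k_B\le C\lambda^2m\min(b,1-a).$$
Apply the inequality $\log r\le(1+\log r)(1-1/r)$ with $r=\sqrt{b/a}\in[1,\sqrt T]$. It gives
$$\sqrt b\,\log(b/a)\le C\lambda(\sqrt b-\sqrt a)\le C\lambda(\phi(b)-\phi(a)).$$
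The same bound holds for $\sqrt{1-a}\,\log\frac{1-a}{1-b}$. Hence
$$k_B\big(\theta(b)-\theta(a)\big)^2\le C\lambda^4m\big(\operatorname{osc}_B\phi(\hat p)\big)^2.$$
By (11), the left side of (13) is at most $C\lambda^8m\sigma\le d/\lambda^2$.

*Step 3: concentration.* We use the following form of Talagrand's convex distance inequality [15]. Let $F$ be a finite-valued supremum of functions of independent variables. Suppose that each of these functions has bounded differences $\alpha_i$, which may depend on the function, with $\sum_i\alpha_i^2\le V$. Then a median $F_0$ of $F$ satisfies
$$\Pr(|F-F_0|\ge s)\le4e^{-s^2/(4V)}.$$

Fix the number of ones in every block, and let $y$ be uniform on the resulting set $\mathcal O$. Let $F(y)$ be the supremum of $\log P_p(y)$ over nondecreasing $p\in(0,1)^T$ satisfying (13). Then $F\le\log L$, and $F\ge\log L-5d$ on typical words.

In a block of length $n$, generate the positions of the $k=k_B$ minority letters as the image of $\{1,\dots,k\}$ under the product of transpositions $(1\,J_1)\circ\cdots\circ(k\,J_k)$. Here the $J_i$ are independent, and $J_i$ is uniform on $\{i,\dots,n\}$.

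Changing one $J_i$ affects at most three positions, so it exchanges at most one zero with a one. This changes $\log P_p$ by at most $\operatorname{osc}_B\theta(p)$. By (13), Talagrand's inequality applies with $V=d/\lambda^2$.

The word $y\tau$ is also uniform on $\mathcal O$. So the event $\mathcal E$ that $F(y)$ or $F(y\tau)$ differs from $F_0$ by more than $d$ has probability at most $8e^{-d\lambda^2/4}$. Outside $\mathcal E$, a typical word satisfies
$$\log L(y\tau)\ge F(y\tau)\ge F(y)-2d\ge\log L(y)-7d.$$
The tail bound also gives $\mathbf Ee^{2(F-F_0)}\le e^{Cd}$. By the Cauchy–Schwarz inequality,
$$\sum_{y\in\mathcal E,\ y\text{ typical}}L(y)\le e^{Cd-d\lambda^2/8}|\mathcal O|e^{F_0}\le2e^{Cd-d\lambda^2/8}\sum_{y\in\mathcal O}L(y).$$
Sum over $\mathcal O$, and add the mass of the atypical words. □

**Theorem 3.** *For uniform spherical features and $\log T\le d\le T$, w.h.p.*
$$r_T^*\le\rho_T+d\log\Gamma+Cd\log\log T.$$

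*Proof.* Assume the conclusion of Lemma 3. In each of two cases we fix a $\delta$-net of the sphere with at most $(3/\delta)^d\le T^{2d}$ points.

*Case 1: $d\le T^{1/3}\lambda^{-8}$.* Take $m$ from Lemma 7 and $\delta=m/(16T\lambda)$. W.h.p., all $(\delta\lambda)$-cells of all net points have size at most $m/8$.

Fix $\pi_{\mathbf u}\in\Pi$ and a net point $\mathbf u_0$ within $\delta$ of $\mathbf u$. Give each outlier its $\mathbf u_0$-projection, and every other round its $\mathbf u$-projection. Let $\pi'$ sort these values. The orders $\pi_{\mathbf u}$ and $\pi'$ agree on non-outliers, so the corresponding paths differ by at most $d/\lambda$. By Lemma 6, $L(y\pi_{\mathbf u})\le e^{3d}L(y\pi')$.

Two rounds ordered differently by $\pi'$ and $\pi_{\mathbf u_0}$ lie in equal or adjacent cells. So each round moves by at most $r=\lfloor m/2\rfloor$ positions between these two orders.

Such a permutation is a product of two block permutations (cf. [10]). To see this, first sort within the blocks $(2jr,2(j+1)r]$. Let $v=(2j+1)r$ be the midpoint of one of them. All entries of earlier blocks have final position at most $v$, and all entries of later blocks have final position above $v$. After this sort, the first $v$ entries therefore form the correct set. Sorting between consecutive midpoints completes the rearrangement.

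Apply Lemma 7 to both block permutations. Where the first comparison holds, the exceptional set of the second is pulled back with its mass increased by at most a factor $e^{7d}$. Thus
$$L(y\pi_{\mathbf u})\le e^{17d}L(y\pi_{\mathbf u_0}),$$
except on a set over which $L(y\pi_{\mathbf u})$ sums to a negligible multiple of $A_T$. Sum these exceptions over the at most $T^{2d}$ orders. By (5),
$$S_T\le\big(e^{17d}(3/\delta)^d+1\big)A_T .$$
Finally, $1/\delta\le C\lambda^{12}T\sigma/d\le C\lambda^{12}\Gamma$. Lemma 1 gives the claim.

*Case 2: $d>T^{1/3}\lambda^{-8}$.* Now $T/d\le\lambda^{16}\Gamma$. Take $\delta=d/(T\lambda^3)$. Call a $(\delta\lambda)$-cell of a net point *heavy* if it has more than $d/\lambda$ rounds.

W.h.p., the heavy cells of each net point contain at most $d\lambda^2$ rounds in total. Otherwise, some union of at most $\lceil\lambda^3\rceil$ cells contains at least $d\lambda^2$ rounds. Such a union has mean size at most $2d\lambda$, so this has negligible probability. There are only $T^{O(d)}$ choices of the net point and the union.

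Fix a net point $\mathbf u_0$, and let $Y$ consist of the rounds in its heavy cells and their neighbors. Then $|Y|\le3d\lambda^2$. For $\mathbf u$ within $\delta$ of $\mathbf u_0$, sort $Y$ by $\mathbf u$ and cut it into consecutive groups of size $\lfloor d/\lambda\rfloor$, the last possibly smaller. There are $J=O(\lambda^3)$ groups.

The list of groups is determined by the signs of the forms $\langle\mathbf u|X_t\rangle-a_j$, for $t\in Y$ and suitable thresholds $a_j$. These are $O(d\lambda^5)$ linear forms in at most $d+J\le2d$ variables. Counting regions shows that at most $\lambda^{Cd}$ lists occur.

Let $\mathbf u,\mathbf u'$ have the same list. Call a round *ordinary* if it is an outlier for neither of them, relative to $\mathbf u_0$. All but $2d/\lambda$ rounds are ordinary. Two ordinary rounds that $\mathbf u$ and $\mathbf u'$ order differently lie in equal or adjacent cells. If one of them lies in a heavy cell, then both belong to $Y$, and hence to the same group. So an ordinary round changes its order with at most $6d/\lambda$ other rounds.

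Let $I,I'$ be initial segments of $\pi_{\mathbf u},\pi_{\mathbf u'}$ of equal length. Every member of $I'\setminus I$ changes its order with every member of $I\setminus I'$. Either $I'\setminus I$ contains an ordinary round, or it has size at most $2d/\lambda$. In both cases $|I\setminus I'|\le6d/\lambda$.

By Lemma 6, $L(y\pi_{\mathbf u})\le e^{13d}L(y\pi_{\mathbf u'})$ for every $y$. Keeping one order for each net point and list gives
$$S_T\le e^{13d}\lambda^{Cd}(3/\delta)^dA_T .$$
Since $1/\delta\le\lambda^{19}\Gamma$, Lemma 1 completes the proof. □

### E. The Phase Diagram

The three bounds combine into our main result.

**Theorem 4.** *Let the features be i.i.d. uniform on the unit sphere of $\mathbb R^d$, with $\log T\le d\le T$. For large $T$, with probability at least $1-e^{-cd\log T}$,*
$$r_T^*(\mathcal H^{\sf all}|\mathbf x^T)=\frac32(\pi^2T)^{1/3}+d\log\max\Big\{\frac{T^{2/3}}d,\ \min\Big\{dT^{1/3},\frac Td\Big\}\Big\}+O(d\log\log T),$$
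*with an absolute implied constant. The same formula holds for the average over the features.*

*Proof.* The first statement follows from Theorems 1–3. The second follows because $0\le r_T^*\le T\log2$ and the failure probability is at most $e^{-c\lambda^2}$. □

We can now state how far the two bounds of [6] extend.

**Corollary 1.** *Under the assumptions of Theorem 4, put $d^*=\frac98\pi^{2/3}T^{1/3}/\log T$ and fix $\varepsilon\in(0,1)$. W.h.p., as $T\to\infty$:*

1. *if $d\le(1-\varepsilon)d^*$, then $r_T^*>2d\log T+1$;*
2. *if $d\ge(1+\varepsilon)d^*$, then $r_T^*\le2d\log T$;*
3. *if $d/d^*\to\infty$ and $d\le T^{1-\varepsilon}$, then $r_T^*=(1+o(1))\,d\log(T/d)$.*

*Proof.* We have $\rho_T=\frac43d^*\lambda$ and $1\le\Gamma\le T^{2/3}$. This gives statement 2, and statement 1 for $d\le d^*/2$. For $d^*/2\le d\le T^{1/3}$, both $\log\Gamma$ and $\log(T/d)$ equal $(\frac23+o(1))\lambda$, which completes statement 1. In statement 3, $\log\Gamma\sim\log(T/d)\ge\varepsilon\lambda$, while $\rho_T$ and the error term are $o(d\lambda)$. □

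In the range of statement 3, the splittable sequence lower bound is thus asymptotically tight even against all monotone links at once. The error term in Theorem 4 absorbs the second term when $T/d$ is at most a fixed power of $\log T$. We do not know whether it can be reduced to $O(d)$ in that range.
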